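# Root-n thresholds and exact efficiency bounds in errors-in-variables regression with a Hölder design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nonlinear regression on a deterministic design that is observed with errors and is only known to be $\alpha$-Hölder in the observation index. The local minimax Fisher information is a step function of $\alpha$, with possible jumps at $1/4,1/6,1/8,\dots$. We compute it on every step and construct estimators that attain it. For Gaussian errors, $\sqrt n$-consistency is possible for every $\alpha>0$, and a transcendental regression function produces infinitely many jumps. If only $r$ moments of the measurement errors are known, the exact threshold for $\sqrt n$-consistency in analytic, non-rational models is $\alpha=1/(4r+2)$. For centred errors of otherwise unknown laws it is $1/6$. For such errors we also find the pointwise minimax rate for a regression function of smoothness $\beta\ge3$, which has four regimes.

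AMS Subject Classification: Primary 62F12. Secondary 62G08, 62C20

Keywords: errors-in-variables model, incidental parameters, $\sqrt n$-consistency, efficiency

## 1 Introduction

Suppose that one observes

$$Y_i=f(X_i)+\varepsilon_i,\qquad Z_i=X_i+\sigma\nu_i,\qquad X_i=g(i/n),\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent and centred. The target is $f$, and the design function $g$ is a nuisance parameter. When the $X_i$ have no structure, recovering $f$ is a deconvolution problem. For Gaussian errors the nonparametric rates are then logarithmic (Fan and Truong, 1993), and the known $\sqrt n$ results require special regression functions (Butucea and Taupin, 2008).

Belomestny, Klochkov and Spokoiny (2016) showed that smoothness of $g$ removes this difficulty, even if the error laws are unknown. They approximate the design by a sieve of dimension $q$ and maximise a Gaussian quasi-likelihood. For a design of smoothness $\alpha$, their error bound contains $q^{3/2}n^{-1/2}+\sqrt n\,q^{-\alpha}$, so it gives $\sqrt n$-consistency for $\alpha\ge3/2$. This leaves open how much smoothness is necessary, and what the efficiency bound is for a rough design.

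We answer both questions. A Hölder design can oscillate freely with amplitude $n^{-\alpha}$ from one index to the next. The $l$-th local moment of this oscillation has size $n^{-l\alpha}$, so it acts as a further nuisance function exactly when $l\alpha<1/2$. Each such function takes away part of the information. If only $r$ moments of $\nu_i$ are known, no information is left once $2r+1$ of them are present.

Several ingredients are known.

- Hermite corrections for measurement error appear in Stefanski (1989), and products of replicates in Hausman et al. (1991).
- For Gaussian errors, our score is a projected score in the sense of Waterman and Lindsay (1996). Mackey et al. (2018) and Bonhomme et al. (2024) use such higher-order orthogonality to reduce the bias to a power of the error of a preliminary estimator. Sharp thresholds need an additional step, which replaces that error by the smaller quantity $n^{-\alpha}$.
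- Ritov and Bickel (1990) showed that tangent-space bounds may be unattainable. Our lower bounds use rapidly oscillating priors, as in Wang et al. (2008). They also use discrete laws that depend polynomially on the mean, as in Robins et al. (2009) and Aronow and Lopatto (2026).

In related models, Schennach and Starck (2025) use spatial neighbours as replicates under stationarity, and Evdokimov and Zeleneev (2024) remove the leading bias of a small measurement error with an instrument. Mammen et al. (2012) and Wu et al. (2026) give upper bounds for regression on an estimated covariate. We are not aware of earlier published thresholds or minimax efficiency bounds for (1.1).

## 2 Main results

Let $f=f_\theta$, $\theta\in\Theta\subset\mathbb R^p$, be defined on a compact interval $\mathcal X$. Primes denote derivatives in $x$, and $\dot f_\theta$ is the gradient in $\theta$. The level $\sigma>0$ is known. An index $r\in\{1,2,\dots,\infty\}$ gives the number of known moments of $\nu_i$; see condition (i) below.

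Fix an integer $j\ge1$. Let $\mathcal V$ be the span of the monomials $u^av^b$ with

$$a\le r,\ b\le1\quad\text{if } r<\infty,\qquad\qquad a+b\le j\quad\text{if } r=\infty .$$

We declare the monomials orthogonal, with $\|u^av^b\|^2=\sigma^{2a}a!\,b!$. For $P=\sum p_{ab}u^av^b$ put $P^\circ(z,y)=\sum p_{ab}\sigma^aH_a(z/\sigma)H_b(y)$, where $H_a$ are the monic Hermite polynomials of $N(0,1)$. Under condition (i),

$$\mathbb E P^\circ(u+\sigma\nu_i,v+\varepsilon_i)=P(u,v),\qquad P\in\mathcal V.\tag{2.1}$$

Let $T=T_{\theta,x}:\mathcal V\to\mathbb R^{j+1}$ send $P$ to the Taylor coefficients of orders $0,\dots,j$ at zero of

$$u\mapsto P\big(u,f_\theta(x+u)-f_\theta(x)\big).$$

Its kernel describes the algebraic curves that have contact of order $j$ with the graph of $f_\theta$. Define

$$P_{\theta,x}=\text{the orthogonal projection of the monomial } v \text{ on }\ker T,$$

$$w_j(\theta,x)=\|P_{\theta,x}\|^2,\qquad \Delta(\theta,x)=\det(TT^*).$$

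Note that $w_j$ is also the coefficient of $v$ in $P_{\theta,x}$. The basic score is

$$\Phi_i(\vartheta,x)=\Delta(\vartheta,x)\,P^\circ_{\vartheta,x}\big(Z_i-x,\;Y_i-f_\vartheta(x)\big).$$

Split the indices into $G=\lfloor n/m\rfloor$ consecutive blocks of size $m=1+k^2+k^3$. Each block $B$ consists of one pilot index, a set $B'$ of size $k^2$ and a set $B''$ of size $k^3$. Let $\hat x_B$ be the mean of the pilot values $Z_i$ of the $N=\lceil n^{1/(j+2)}\rceil$ nearest blocks, projected on $\mathcal X$. For an index set $A$, let $M_l(A;y)$ be the average of $\prod_{i\in S}(Z_i-y)$ over the $l$-element subsets $S\subset A$. Put

$$U_B(\vartheta,y)=\frac1{k^3}\sum_{i\in B''}\sum_{l=0}^{j+1}\frac{\partial_x^l\Phi_i(\vartheta,y)}{l!}\,M_l(B';y).\tag{2.2}$$

For an interval $J$, let $\mathcal Q(J)$ be the set of functions on $J$ that are bounded by $1$ and have Lipschitz constant at most $1/|J|$. Let $\Theta_n$ be a maximal $n^{-1/2}$-separated subset of $\Theta$. The first estimator is

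$$\tilde\theta=\arg\min_{\vartheta\in\Theta_n}\ \sup_{Q\in\mathcal Q(\mathcal X)}\Big|\frac1G\sum_BQ(\hat x_B)\,U_B(\vartheta,\hat x_B)\Big|,\tag{2.3}$$

with $k=j+1$. If $r<\infty$, we take $j=2r$, so $\tilde\theta$ does not depend on $\alpha$. If $r=\infty$, we take $j=\lceil1/(2\alpha)\rceil$ and use in (2.3) the space $\mathcal V$ that corresponds to $r=j$.

The second estimator uses a given order $j$, together with $k=\lceil\log n\rceil$ and $\epsilon_n=1/\log\log n$:

$$\hat\theta=\tilde\theta+\Big(\sum_B\frac{\Delta w_j\,\dot f\dot f^\top}{\Delta+\epsilon_n}\Big)^{-1}\sum_B\frac{\dot f\,U_B}{\Delta+\epsilon_n}.\tag{2.4}$$

All functions here are evaluated at $(\tilde\theta,\hat x_B)$. We set $\hat\theta=\tilde\theta$ if the matrix is singular.

### 2.1 Consistency and efficiency

Fix an interior point $\theta^*$ of $\Theta$ and a reference design $g^*$. The estimators use neither of them. We impose the following conditions.

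(i) All the $\varepsilon_i,\nu_i$ are mutually independent and centred, with $\mathbb E\cosh\varepsilon_i\le2$ and $\mathbb E\cosh\nu_i\le2$. If $r<\infty$, the first $r$ moments of each $\nu_i$ are those of $N(0,1)$; the laws are otherwise unknown and may depend on $i$. If $r=\infty$, all errors are standard normal.

(ii) The function $g:[0,1]\to\mathcal X$ satisfies $|g(t)-g(t')|\le L|t-t'|^\alpha$, where $0<\alpha\le1$.

(iii) The set $\Theta$ is compact, and $f_\theta(x)$ is $C^\infty$ in a neighbourhood of $\Theta\times\mathcal X$.

(iv) The design $g^*$ satisfies (ii) with a constant smaller than $L$ and takes values in the interior of $\mathcal X$. For some $c_0>0$,

$$\int_0^1(f_\theta-f_\vartheta)^2(g^*(t))\,dt\ge c_0\|\theta-\vartheta\|^2,\qquad\theta,\vartheta\in\Theta.$$

(v) If $r<\infty$, the level sets of $g^*$ have measure zero, and each $f_\theta$ is analytic and is not a ratio of two polynomials of degree at most $r$.

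For $r=1$, condition (i) covers all errors allowed by Belomestny et al. (2016). Condition (iv) only asks for identifiability when the design is known.

**Main notations** Put $x_i=g^*(i/n)$ and

$$I_j=\int_0^1w_j(\theta^*,g^*(t))\;\dot f_{\theta^*}(g^*(t))\,\dot f_{\theta^*}(g^*(t))^\top dt .$$

For $r<\infty$, let $W_r(f)$ be the Wronskian of the $2r+2$ functions $x^a$ and $x^af(x)$, $0\le a\le r$.

Let $\mathcal N_n(R)$ be the set of models satisfying (i), (ii) and

$$\|\theta-\theta^*\|\le Rn^{-1/2},\qquad\|g-g^*\|_\infty\le1/\log n .$$

If $r<\infty$, we also require in $\mathcal N_n(R)$ that $\mathbb E\varepsilon_i^2$ and the first $2r$ moments of $\nu_i$ differ from the Gaussian ones by at most $1/\log n$. Infima below are over all estimators $\bar\theta$.

**Theorem 2.1.** *Under (i)–(v), the following statements hold.*

1. *There are $\epsilon_0,C>0$ such that, uniformly over $\theta\in\Theta$, the error laws, and the designs with $\|g-g^*\|_\infty\le\epsilon_0$,*
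$$\mathbb E\|\tilde\theta-\theta\|^2\le C\big(n^{-1}+n^{-(4r+2)\alpha}\big).$$
*The second term is absent if $r=\infty$.*

2. *If $\alpha<1/(4r+2)$, no estimator is locally uniformly $\sqrt n$-consistent: for every $R>0$,*
$$\liminf_n\ \inf_{\bar\theta}\sup_{\mathcal N_n(2R)}\mathbb P\big(\sqrt n\|\bar\theta-\theta\|\ge R\big)\ge1/2 .$$

3. *If $r<\infty$ and $W_r(f_{\theta^*})$ has no zero on the range of $g^*$, the minimax quadratic risk over the class in statement 1 is at least $c\,n^{-(4r+2)\alpha}$ for some $c>0$ and all large $n$.*

**Theorem 2.2.** *Assume (i)–(v). Let either $j=1$ and $\alpha>1/4$, or*

$$2\le j\le2r\qquad\text{and}\qquad\frac1{2j+2}<\alpha<\frac1{2j}.$$

*Then $I_j$ is positive definite, and the following statements hold.*

1. *Along every sequence of models in $\mathcal N_n(R)$, the Fisher expansion*
$$\sqrt n\,(\hat\theta-\theta)=\frac{I_j^{-1}}{\sqrt n}\sum_{i=1}^n\dot f_{\theta^*}(x_i)\,P^\circ_{\theta^*,x_i}(\sigma\nu_i,\varepsilon_i)+o_{\mathbb P}(1)\tag{2.5}$$
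*holds, and its right-hand side converges in law to $N(0,I_j^{-1})$.*

2. *Let $\mathcal L\ge0$ be bounded and continuous, with convex symmetric sublevel sets. Then*
$$\lim_{R\to\infty}\liminf_n\ \inf_{\bar\theta}\sup_{\mathcal N_n(R)}\mathbb E\,\mathcal L\big(\sqrt n(\bar\theta-\theta)\big)=\mathbb E\,\mathcal L\big(N(0,I_j^{-1})\big),$$
*and $\hat\theta$ attains this value.*

**Discussion** The number $1/w_j$ is the least value of $\|P\|^2$ over $P\in\ker T$ with $p_{01}=1$. For $j=1$ the minimiser is $v-f'u$, so

$$1/w_1=1+\sigma^2f'^2 .$$

This is the weight in the Fisher information of Belomestny et al. (2016) when their design sieve is all of $\mathbb R^n$. It remains attainable for every $\alpha>1/4$.

For $j=2$ there is the further constraint $p_{20}+p_{11}f'+p_{02}f'^2=-f''/2$. It gives

$$\frac1{w_2}=\frac1{w_1}+\frac{\sigma^2f''^2}{4f'^2}\quad(r=1),\qquad\qquad\frac1{w_2}=\frac1{w_1}+\frac{\sigma^4f''^2}{2(1+\sigma^2f'^2)^2}\quad(r=\infty).$$

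Thus below $\alpha=1/4$ the curvature of $f$ costs information, even for i.i.d. Gaussian errors.

For $r=\infty$ and an analytic, non-algebraic $f_{\theta^*}$, there are infinitely many jumps. To see this, note that adding monomials of degree above $j$ to $\mathcal V$ does not change $P_{\theta^*,x}$. These polynomials are therefore projections on a decreasing sequence of subspaces. If $w_j(\theta^*,x)$ were eventually constant in $j$, a nonzero polynomial would vanish to infinite order on the graph, and $f_{\theta^*}$ would be algebraic. Take $x$ in the range of $g^*$ with $\dot f_{\theta^*}(x)\neq0$. By continuity, $I_{j+1}\ne I_j$ for infinitely many $j$.

We do not determine the exact constant at the jump points. For $r<\infty$, our lower bounds use errors that are not identically distributed. For $r=1$ these errors satisfy the sub-Gaussian condition (vi) of Belomestny et al. (2016), by Hoeffding's lemma.

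**Example 2.1.** Let $f_\theta(x)=\sum_{l=1}^p\theta_l\cos(2\pi lx)$ with $0\notin\Theta$, and let $g^*$ have null level sets. Then (iii), (v) and the inequality in (iv) hold. So $\sqrt n$-consistency is possible exactly for $\alpha\ge1/6$ if the $\nu_i$ are only known to be centred. If their variance is known as well, the condition is $\alpha\ge1/10$.

**Example 2.2.** Let $f_\theta(x)=\theta_1e^{\theta_2x}$ with $\theta_1\theta_2\ne0$. The functions defining $W_r$ form a fundamental system of a linear differential equation, so $W_r$ has no zeros. For $\alpha<1/(4r+2)$ the minimax rate is therefore $n^{-(2r+1)\alpha}$.

**Example 2.3.** The exclusion in (v) cannot be dropped. Let $f_\theta=p_\theta/q_\theta$, with degrees at most $r$, coefficients smooth in $\theta$, and $q_\theta\ne0$ on $\mathcal X$. The polynomial $q_\vartheta(x+u)(f_\vartheta(x)+v)-p_\vartheta(x+u)$ lies in $\ker T$ for every $j$. Use it in place of $\Delta P_{\vartheta,x}$, with $j=\lceil1/(2\alpha)\rceil$. The proof of Theorem 2.1 then gives $\sqrt n$-consistency for all $\alpha>0$. For $r=1$ this covers straight lines and Michaelis–Menten curves. Correspondingly, $W_1(f)$ is proportional to $2f'f'''-3f''^2$, the numerator of the Schwarzian derivative.

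### 2.2 Application to composite function estimation

Now let $f$ be nonparametric and $\mathcal X=[-1,2]$. Assume (i) with $r=1$, condition (ii), and the following, for fixed $L\ge3$ and $\kappa\ge10$.

(a) With $\ell=\lceil\beta\rceil-1$, the derivatives $f,\dots,f^{(\ell)}$ are bounded by $L$, and $|f^{(\ell)}(x)-f^{(\ell)}(y)|\le L|x-y|^{\beta-\ell}$.

(b) For every interval $J$, the measure of $\{t:g(t)\in J\}$ is at most $\kappa|J|$. It is at least $|J|/\kappa$ if $J\subset[0,1]$.

Define the rate $\psi_n$ as follows.

| Regime | Range of $\alpha$ | $\psi_n$ |
|---|---|---|
| I | $\alpha\ge\frac{\beta}{4\beta+2}$ | $n^{-\beta/(2\beta+1)}$ |
| II | $\frac{\beta}{4\beta+6}\le\alpha<\frac{\beta}{4\beta+2}$ | $n^{-2\alpha}$ |
| III | $\frac{\beta+1}{6\beta+9}\le\alpha<\frac{\beta}{4\beta+6}$ | $n^{-\beta/(2\beta+3)}$ |
| IV | $\alpha<\frac{\beta+1}{6\beta+9}$ | $n^{-3\alpha\beta/(\beta+1)}$ |

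**Theorem 2.3.** *Let $\beta\ge3$, or let $\beta>2$ and $\alpha\ge1/3$. Then, uniformly in $x_0\in[0,1]$,*

$$\inf_{\hat f}\ \sup\ \mathbb E\big(\hat f(x_0)-f(x_0)\big)^2\asymp\psi_n^2,$$

*where the supremum is over all $f$, $g$ and error laws as above.*

**Discussion** Integration over $x_0$ gives the same upper bound in $L_2[0,1]$; we do not claim that it is sharp in that norm in regimes II–IV. The design smoothness $3/2$ in Proposition 2.7 of Belomestny et al. (2016) is thus replaced by $1/3$ for $\beta>2$, and by $\beta/(4\beta+2)$ for $\beta\ge3$. In regimes III and IV, the independence of $\varepsilon_i$ and $\nu_i$ allows one to beat the bias $n^{-2\alpha}$. As $\beta\to\infty$, the lowest breakpoint tends to the parametric threshold $1/6$.

## 3 Proofs

We first collect the properties of the estimating functions, then build least favourable submodels, and then prove the three theorems in order. Throughout, $n$ is large, and the constants $c,C$ and the $O$-terms are uniform over the models considered.

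### 3.1 Main objects

Put

$$s=(m/n)^\alpha,\qquad\delta=N^{-1/2}+(mN/n)^\alpha,\qquad\lambda=\delta\log n .$$

Within a block the design varies by at most $Ls$. Let $\xi_B$ be the supremum of $|g(t)-\hat x_B|$ over the time interval of the block $B$. The inequalities of Rosenthal and Bernstein give

$$\mathbb E\xi_B^l\le C_l\delta^l,\qquad\mathbb P(\Omega)\ge1-n^{-2},\quad\text{where }\Omega=\{\max_B\xi_B\le\lambda\}.\tag{3.1}$$

The estimating functions do not use the pilot observations. Conditionally on these, the $\hat x_B$ are fixed and the blocks are independent.

We have $\partial_yM_l=-lM_{l-1}$. Hence, for a polynomial $F$ of degree at most $d\le|A|$,

$$\sum_{l=0}^d\frac{F^{(l)}(y)}{l!}M_l(A;y)\quad\text{does not depend on }y.\tag{3.2}$$

By independence, $\mathbb EM_l(A;y)$ is obtained by replacing each $Z_i$ with $X_i$.

### 3.2 Auxiliary lemmas

**Lemma 3.1.** *The map $(\theta,x)\mapsto\Delta P_{\theta,x}$ is $C^\infty$. If $j\le r$, then $\Delta w_j>0$ everywhere. If $r<\infty$ and (v) holds, then for each $\theta$ and all but finitely many $x$,*

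- *$\Delta w_j>0$ when $j\le2r$;*
- *$\Delta>0$ and $w_j=0$ when $j=2r+1$.*

*Proof.* We claim that $\Delta P_{\theta,x}=\Delta v-T^*\operatorname{adj}(TT^*)Tv$. If $\Delta>0$, this is the usual formula for a projection. If $\Delta=0$, then $TT^*\operatorname{adj}(TT^*)=0$, so $T^*\operatorname{adj}(TT^*)=0$ and both sides vanish. Smoothness follows.

If $j\le r$, the monomials $1,u,\dots,u^j$ show that $T$ is onto. Also $v-\sum_{l=1}^jf_\theta^{(l)}(x)u^l/l!$ lies in $\ker T$ and is not orthogonal to $v$. Hence $w_j>0$.

Now let $r<\infty$. For $j=2r+1$ the map $T$ is square. A unitriangular change of basis shows that its determinant is a nonzero constant times $W_r(f_\theta)(x)$. By (v), both $W_r$ and $W_{r-1}$ are Wronskians of linearly independent analytic functions, so they have finitely many zeros in $\mathcal X$.

Away from these zeros, $T$ is bijective for $j=2r+1$ and onto for smaller $j$. For $j=2r$ its kernel contains some $P\ne0$, and $p_{00}=0$. Suppose that $p_{01}=0$. Then $P=u\tilde P$, where $\tilde P$ has degree at most $r-1$ in $u$ and is $O(u^{2r})$ along the graph. This contradicts $W_{r-1}\ne0$. Hence $w_j\ge w_{2r}>0$ for $j\le2r$. □

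**Lemma 3.2.** *Let $y_1,\dots,y_K\in J$ be fixed, and let $\zeta_1,\dots,\zeta_K$ be independent and centred, with variances at most $1$. Then*

$$\mathbb E\sup_{Q\in\mathcal Q(J)}\Big|\sum_lQ(y_l)\zeta_l\Big|^2\le4K.$$

*Proof.* Put $\Gamma(y)=\sum_l\zeta_l\mathbb 1\{y_l\le y\}$, and let $y_+$ be the right end of $J$. The sum equals $Q(y_+)\Gamma(y_+)-\int_JQ'\Gamma$. Its absolute value is at most $|\Gamma(y_+)|+|J|^{-1}\int_J|\Gamma|$. Now apply Minkowski's inequality. □

The next lemma is the key to the thresholds. The pilot error enters the bias only at order $j+2$.

**Lemma 3.3.** *Let $\theta$ be the true parameter, $y\in\mathcal X$ and $\xi=\max_{i\in B}|X_i-y|$. Put $D=f_\theta-f_\vartheta$ and $\rho_\vartheta=\Delta(\vartheta,\cdot)\,w_j(\vartheta,\cdot)$. Then*

$$\mathbb EU_B(\vartheta,y)=\rho_\vartheta(y)D(y)+O\big(\xi\|\theta-\vartheta\|+s^{j+1}+\xi^{j+2}+\|\theta-\vartheta\|^2\big).$$

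*The last term is absent if the elements of $\mathcal V$ are affine in $v$.*

*Proof.* Write $\bar P_x=\Delta(\vartheta,x)P_{\vartheta,x}$ and fix $i\in B''$. By (2.1),

$$\mathbb E\Phi_i(\vartheta,x)=\bar P_x\big(X_i-x,f_\theta(X_i)-f_\vartheta(x)\big)=\phi_0(x)+\phi_1(x),$$

where $\phi_0(x)=\bar P_x(X_i-x,f_\vartheta(X_i)-f_\vartheta(x))$. The factors $\partial_x^l\Phi_i$ and $M_l(B';y)$ in (2.2) are independent.

The function $\phi_1$ and its derivatives are $O(\|\theta-\vartheta\|)$. Moreover,

$$\phi_1(X_i)=\bar P_{X_i}(0,D(X_i))=\rho_\vartheta(X_i)D(X_i)+O(\|\theta-\vartheta\|^2),$$

with no remainder in the affine case. Since $|\mathbb EM_l(B';y)|\le\xi^l$, the function $\phi_1$ contributes the main term and the two remainders that contain $\|\theta-\vartheta\|$.

Since $\bar P_x\in\ker T_{\vartheta,x}$, we have $|\phi_0(x)|\le C|x-X_i|^{j+1}$. Therefore

$$\phi_0^{(l)}(X_i)=0,\qquad l\le j.\tag{3.3}$$

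Let $F$ be the Taylor polynomial of $\phi_0$ at $y$, of degree $j+1$. By (3.2), we may move the expansion point from $y$ to $X_i$. The contribution of $\phi_0$ is then

$$\sum_{l=0}^{j+1}\frac{F^{(l)}(X_i)}{l!}\,\mathbb EM_l(B';X_i).$$

Here $|\mathbb EM_l(B';X_i)|\le(Ls)^l$ and $F^{(j+1)}=O(1)$. For $l\le j$, (3.3) gives $F^{(l)}(X_i)=O(\xi^{j+2-l})$. So the sum is $O(s^{j+1}+\xi^{j+2})$. □

### 3.3 Least favourable submodels

In this subsection $f=f_{\theta^*}$. At index $i$ we use the coordinates $(z,y)=(Z_i-x_i,\,Y_i-f(x_i))$, and we denote their means by $(u,v)$.

**Error laws.** If $r=\infty$, let $\mu=N(0,\sigma^2)\otimes N(0,1)$, and let $K_{u,v}$ be the $\mu$-density of its shift by $(u,v)$.

If $r<\infty$, let $\mu$ be the product law under which $y$ is a symmetric sign and $z/\sigma$ follows the Gauss–Hermite quadrature rule with $r+1$ nodes. Put

$$K_{u,v}(z,y)=(1+vy)\sum_{a=0}^r\frac{(u/\sigma)^a}{a!}H_a(z/\sigma).\tag{3.4}$$

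The quadrature has positive weights and reproduces the Gaussian moments up to order $2r+1$. Thus, for small $(u,v)$, formula (3.4) defines a product probability density under which $\mathbb Ey=v$ and $\mathbb EH_a(z/\sigma)=(u/\sigma)^a$ for $a\le r$.

It follows that $\nu_i=(z-u)/\sigma$ and $\varepsilon_i=y-v$ have the moments required in (i). The further moments in the definition of $\mathcal N_n$ are Gaussian up to $O(|u|+|v|)$. Gauss quadrature underestimates the integral of $\cosh$, whose even derivatives are positive. Since $e^{1/2}<2$, the tail bound in (i) holds too.

In both cases $P\mapsto P^\circ$ is an isometry of $\mathcal V$ into $L_2(\mu)$, and $\int K_{u,v}P^\circ d\mu=P(u,v)$. Put $c_i(u)=f(x_i+u)-f(x_i)$ and $T=T_{\theta^*,x_i}$. For $l\le j$, the coefficient of $u^l$ in $K_{u,c_i(u)}$ belongs to $\mathcal V^\circ$, and its inner product with $P^\circ$ is $(TP)_l$. Consequently, in every $L_q(\mu)$ with $q<\infty$,

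$$K_{u,c_i(u)}=\sum_{l=0}^ju^l\,(T^*e_l)^\circ+O(|u|^{j+1}),\tag{3.5}$$

$$K_{u,c_i(u)+t}=K_{u,c_i(u)}+ty+O\big(|t|(|u|+|t|)\big),\tag{3.6}$$

where $e_0,\dots,e_j$ is the standard basis of $\mathbb R^{j+1}$.

**Designs.** Let $\tau=c_1n^{-\alpha}$, and let $V_i$ be independent with laws $\pi_i$ on $\{1,\dots,j+1\}$. With $V_0=1$, put

$$g(t)=g^*(t)+\tau\sum_{i=0}^nV_i\,(1-2|nt-i|)_+ ,\tag{3.7}$$

so that $X_i=x_i+\tau V_i$. The added term has Hölder constant at most $2(j+1)c_1$. We fix $c_1$ so small that (ii) always holds.

Write $\pi_i=\pi^0+d$, where $\pi^0$ is uniform, and let $d_l$ be the $l$-th moment of the signed measure $d$. By Vandermonde's formula, $d_0,\dots,d_j$ can be prescribed freely, and $\|d\|\asymp\max_l|d_l|$. After averaging over the $V_i$, the pairs $(Z_i,Y_i)$ remain independent.

**Lemma 3.4.** *Let $j\le2r+1$, and let $j=1$ or $\alpha<1/(2j)$. For all but countably many small $\epsilon>0$, there are mixtures $\mathbb P_{n,\gamma}$, $\gamma\in\mathbb R^p$, of models in $\mathcal N_n(\|\gamma\|)$ with $\theta=\theta^*+\gamma/\sqrt n$, such that under $\mathbb P_{n,0}$*

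$$\log\frac{d\mathbb P_{n,\gamma}}{d\mathbb P_{n,0}}=\gamma^\top S_n-\tfrac12\gamma^\top I_j^\epsilon\gamma+o_{\mathbb P}(1),\qquad S_n\Rightarrow N(0,I_j^\epsilon).\tag{3.8}$$

*Moreover, $I_j^\epsilon\to I_j$ as $\epsilon\to0$.*

*Proof.* If $\Delta(\theta^*,x_i)\ge\epsilon$, put $\omega=(TT^*)^{-1}Tv$. Otherwise put $\omega=0$. Then $P_i=v-T^*\omega$ equals $P_{\theta^*,x_i}$ in the first case and $v$ in the second. It has no constant term and $T1=e_0$, so $\omega_0=0$.

Suppose that $\alpha<1/(2j)$. Use (3.7) with

$$\tau^ld_l=-n^{-1/2}\,\gamma^\top\dot f(x_i)\,\omega_l,\qquad0\le l\le j .$$

Then $d_0=0$ and $\|d\|=O(n^{-1/2}\tau^{-j})\to0$, so $\pi_i$ is a probability law. Also $\tau^{j+1}\|d\|=o(n^{-1/2})$. By (3.5) and (3.6), the mixed density of the $i$-th pair satisfies

$$p_{i,\gamma}=p_{i,0}+n^{-1/2}\gamma^\top\dot f(x_i)P_i^\circ+o(n^{-1/2})\tag{3.9}$$

in every $L_q(\mu)$, uniformly in $i$.

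Suppose instead that $j=1$. Then $\Delta>0$ everywhere, and $\omega_1$ is a smooth function of $x$. The deterministic design $g=g^*-n^{-1/2}(\omega_1\gamma^\top\dot f)\circ g^*$ satisfies (ii) and gives (3.9) again.

Both $p_{i,0}$ and $1/p_{i,0}$ tend to $1$ in every $L_q(\mu)$. In the Gaussian case this uses Jensen's inequality for the negative moments. Hence the variables $\eta_i=p_{i,\gamma}/p_{i,0}-1$ are independent and centred under $\mathbb P_{n,0}$, and $\sqrt n\,\eta_i=\gamma^\top\dot f(x_i)P_i^\circ+o(1)$ in $L_4$.

Expand $\sum\log(1+\eta_i)$ to second order and apply Lyapunov's theorem. This gives (3.8) with

$$I_j^\epsilon=\lim_n\frac1n\sum_i\|P_i\|^2\dot f(x_i)\dot f(x_i)^\top .$$

The limit exists when $\{t:\Delta(\theta^*,g^*(t))=\epsilon\}$ is a null set. It equals $I_j$ with $w_j$ replaced by $1$ on $\{\Delta<\epsilon\}$. By Lemma 3.1 and (v), the time that $g^*$ spends in this set tends to zero with $\epsilon$. □

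### 3.4 Proof of Theorem 2.1

*Statement 1.* Here $k$ is fixed and the elements of $\mathcal V$ are affine in $v$.

The functions $(f_\theta-f_\vartheta)/\|\theta-\vartheta\|$ are bounded in $C^1(\mathcal X)$, so their closure $\mathcal D$ in $C(\mathcal X)$ is compact. By (iv), every $\bar D\in\mathcal D$ satisfies $\int\bar D^2(g^*)\ge c_0$. By Lemma 3.1, $\rho_\vartheta(g^*(t))>0$ for almost every $t$. So $\int(\rho_\vartheta\bar D)^2(g^*)$ has a positive minimum over $\Theta\times\mathcal D$. The functions $(\rho_\vartheta\bar D)^2$ are uniformly Lipschitz. For small $\epsilon_0$ we conclude that, on $\Omega$,

$$\frac1G\sum_B(\rho_\vartheta\bar D)^2(\hat x_B)\ge c,\qquad\vartheta\in\Theta,\ \bar D\in\mathcal D.\tag{3.10}$$

The product $Q(y)U_B(\vartheta,y)$ is a sum of boundedly many fixed monomials in the observations of $B'\cup B''$, with coefficients in $C\mathcal Q(\mathcal X)$. Let $\zeta$ be the supremum, over $\vartheta$ and $Q$, of the deviation of the average in (2.3) from its conditional mean. Lemma 3.2 gives $\mathbb E\zeta^2\le C/n$.

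Put $\mathsf b=s^{j+1}+G^{-1}\sum_B\xi_B^{j+2}$. By (3.1) and the choice of $N$,

$$\mathbb E\mathsf b^2\le C(s^{2j+2}+\delta^{2j+4})\le C\big(n^{-1}+n^{-(2j+2)\alpha}\big).$$

Let $\mathcal C(\vartheta)$ be the criterion in (2.3). On $\Omega$, Lemma 3.3 gives

$$c\|\theta-\vartheta\|-C\mathsf b-\zeta\le\mathcal C(\vartheta)\le C\|\theta-\vartheta\|+C\mathsf b+\zeta .$$

For the left inequality, take $Q=c\rho_\vartheta(f_\theta-f_\vartheta)/\|\theta-\vartheta\|$ and use (3.10) and $\lambda\to0$.

Compare $\tilde\theta$ with a point of $\Theta_n$ within $n^{-1/2}$ of $\theta$. This yields $\|\tilde\theta-\theta\|\le C(n^{-1/2}+\mathsf b+\zeta)$ on $\Omega$. The complement of $\Omega$ contributes $O(n^{-2})$ to the risk, and the choice of $j$ gives the claim.

*Statement 2.* Apply Lemma 3.4 with $j=2r+1$ and $\|\gamma\|=2R$. By Lemma 3.1, $I_j=0$. The limiting total variation distance between $\mathbb P_{n,0}$ and $\mathbb P_{n,\gamma}$ is therefore arbitrarily small when $\epsilon$ is small. The two-point testing bound gives the claim.

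*Statement 3.* Let $j=2r+1$. For a signed measure $d$ on $\{1,\dots,2r+2\}$ put

$$\mathcal A_\theta d=\sum_ld(\{l\})\,K_{\tau l,\;f_\theta(x_i+\tau l)-f_{\theta^*}(x_i)}\in\mathcal V^\circ .$$

This is a linear map between spaces of dimension $2r+2$. By assumption, $T^{-1}$ is bounded uniformly in $i$. So (3.5) gives

$$\|\mathcal A_{\theta^*}d\|\ge c\tau^{j}\|d\|-C\tau^{j+1}\|d\|\ge c'\tau^j\|d\| .$$

Take $\|\theta-\theta^*\|=\eta\tau^j$ with a small constant $\eta>0$. Then $\|\mathcal A_\theta-\mathcal A_{\theta^*}\|\le C\eta\tau^j$. Hence the equation $\mathcal A_\theta(\pi^0+d)=\mathcal A_{\theta^*}\pi^0$ has a solution with $\|d\|\le C\eta$.

Integrating this equation against $\mu$ shows that $d$ has total mass zero, so $\pi^0+d$ is a probability law. The two mixtures of models give identical laws to the data, while their parameters differ by $\eta\tau^{2r+1}$. □

### 3.5 Proof of Theorem 2.2

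By (iv), the matrix $\int(\dot f_{\theta^*}\dot f_{\theta^*}^\top)(g^*)$ is positive definite. Since $w_j>0$ almost everywhere along $g^*$, so is $I_j$.

*Statement 1.* The estimator $\tilde\theta$ is $\sqrt n$-consistent and takes values in an $n^{-1/2}$-separated set. With probability arbitrarily close to one, it takes one of boundedly many values. It therefore suffices to prove (2.5) with $\tilde\theta$ replaced by a deterministic sequence $\vartheta=\theta+O(n^{-1/2})$. This is Le Cam's discretisation argument.

We condition on the pilot observations and work on $\Omega$. Since $m$ is polylogarithmic and $\alpha>1/(2j+2)$, there is $c>0$ with

$$\lambda=O(n^{-c}),\qquad s^{j+1}+\lambda^{j+2}=O(n^{-1/2-c}).$$

Let $G\hat I$ be the matrix inverted in (2.4). By Lemma 3.3, the conditional mean of $G^{-1}\sum_B\dot fU_B/(\Delta+\epsilon_n)$ is

$$\hat I(\theta-\vartheta)+o(n^{-1/2}).\tag{3.11}$$

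We now bound the terms of (2.2) in $L_2$, at $y=\hat x_B$. Products of the $\nu_i$ over distinct subsets are orthogonal, so $M_l(B';y)=O(k^{-l})$. The average of $\partial_x^l\Phi_i$ over $B''$ has standard deviation $O(k^{-3/2})$. Its mean is $O(n^{-c})$ for $l\le j$, by (3.3), and is $O(1)$ for $l=j+1\ge2$. Hence the terms with $l\ge1$ are $O(k^{-2})$. The arguments of $P^\circ$ in $\Phi_i$ differ from $(\sigma\nu_i,\varepsilon_i)$ by $O(n^{-c})$, so

$$U_B-\mathbb EU_B=\frac{\Delta}{k^3}\sum_{i\in B''}P^\circ_{\vartheta,\hat x_B}(\sigma\nu_i,\varepsilon_i)+O(k^{-2})\quad\text{in }L_2 .\tag{3.12}$$

The remainders are centred and independent across blocks. Their weighted average has variance $O(\epsilon_n^{-2}k^{-4}/G)=o(1/n)$.

Let $B$ be the block that contains the time $t$. For almost every $t$ we have $\Delta(\theta^*,g^*(t))>0$, and then

$$\frac{\Delta}{\Delta+\epsilon_n}P_{\vartheta,\hat x_B}\to P_{\theta^*,g^*(t)}.$$

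These polynomials have norm at most $1$, so dominated convergence gives $\hat I\to I_j$. It also lets us replace the weighted coefficients in (3.12) by $\dot f_{\theta^*}(x_i)P_{\theta^*,x_i}$, at a cost $o(n^{-1/2})$ in $L_2$ for the average. Since $Gk^3/n\to1$, the indices outside the sets $B''$ are negligible. Together with (3.11), this proves (2.5).

The variables $P^\circ_{\theta^*,x_i}(\sigma\nu_i,\varepsilon_i)$ are centred by (2.1) and have bounded fourth moments. By the definition of $\mathcal N_n$, their variances are $w_j(\theta^*,x_i)+o(1)$. Lyapunov's theorem gives the normal limit.

*Statement 2.* The upper bound follows from statement 1, which holds along every sequence of models.

For the lower bound we use the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that if (3.8) holds with $I_j^\epsilon$ nonsingular, then all estimators $\hat\gamma_n$ satisfy

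$$\sup_{\Gamma\text{ finite}}\ \liminf_n\ \max_{\gamma\in\Gamma}\ \mathbb E_{n,\gamma}\,\mathcal L(\hat\gamma_n-\gamma)\ge\mathbb E\,\mathcal L\big(N(0,(I_j^\epsilon)^{-1})\big).$$

Apply it to $\hat\gamma_n=\sqrt n(\bar\theta-\theta^*)$ in the submodel of Lemma 3.4. The risk under a mixture is at most the supremum of the risks of its components. Letting $\epsilon\to0$ completes the proof. □

### 3.6 Proof of Theorem 2.3

Put $h=\psi_n^{1/\beta}$.

**Upper bound.** Use blocks with $k=\ell$ and pilots with $N=\lceil n^{2\alpha/(2\alpha+1)}\rceil$. Then $s\asymp n^{-\alpha}$ and $\delta\asymp n^{-\alpha/(2\alpha+1)}$.

We first check that $\lambda/h\to0$.

- In regime I this follows from $\alpha(2\beta-1)>1$, which holds under either hypothesis of the theorem.
- In regime II it follows from $\beta\ge3>2+4\alpha$.
- In regime IV, and at its upper endpoint, it follows from $\beta\ge3>2+6\alpha$.
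- In regime III, $h$ does not depend on $\alpha$, while $\delta$ decreases with $\alpha$.

In regimes III and IV we also have $\lambda^2\le s$, because $\alpha<1/4$.

Choose an interval $J\subset[0,1]$ of length $h$ that contains $x_0$, and let $\|\cdot\|_J$ be the supremum norm on $J$. Let $\mathcal F_n$ be the finite set of polynomials $F$ of degree at most $\ell$ with all $F^{(l)}(x_0)\in n^{-1}\mathbb Z\cap[-L,L]$. Some $F_0\in\mathcal F_n$ satisfies $|f-F_0|\le Ch^\beta$ within distance $h$ of $J$.

Let $C_B$ be the unbiased sample covariance of the pairs $(Y_i,Z_i)$, $i\in B''$. Put $\Xi_B=M_1(B';y)$ and

$$R_B=\frac1{k^3}\sum_{i\in B''}Y_i-\sum_{l=0}^\ell\frac{F^{(l)}(y)}{l!}M_l(B'';y).$$

In regimes I and II set $A_1=A_2=1$. In regimes III and IV set $A_1=F'/\|F'\|_J$ and $A_2=F''/\|F''\|_J$, with $0/0=1$. In these last two regimes,

$$A_1F''=A_1'F',\qquad A_2F'''=A_2'F''.\tag{3.13}$$

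With all polynomials evaluated at $y$, define

$$U_B(F,y)=A_1A_2R_B-\tfrac12A_1'A_2\,C_B+(A_1'A_2-A_1A_2')\,\Xi_BR_B .$$

The estimator is $\hat F(x_0)$, where $\hat F$ minimises over $\mathcal F_n$ the criterion

$$\mathcal C(F)=\sup_{Q\in\mathcal Q(J)}\Big|\frac1{Gh}\sum_{B:\,\hat x_B\in J}Q(\hat x_B)U_B(F,\hat x_B)\Big| .$$

Condition on the pilots, work on $\Omega$, and let $y=\hat x_B\in J$. Let $\bar x$ and $S$ be the mean and the unbiased sample variance of $X_i$, $i\in B''$, so that $S=O(s^2)$. Put $D=F_0-F$. By Markov's inequality for polynomials,

$$(f-F)(X_i)=D(y)+O\big(h^\beta+\tfrac\lambda h\|D\|_J\big).$$

We have $\mathbb EM_1(B'';\bar x)=0$ and $\mathbb EM_2(B'';\bar x)=-S/k^3$. Also, the mean of $F(X_i)$ over $B''$ is $F(\bar x)+\frac12F''(\bar x)(1-k^{-3})S+O(s^3)$. By (3.2) and the independence of $Y_i$ and $Z_i$,

$$\begin{aligned}\mathbb ER_B&=D(y)+\tfrac12F''(\bar x)S+O\big(s^3+h^\beta+\tfrac\lambda h\|D\|_J\big),\\ \mathbb EC_B&=F'(\bar x)S+O\big(s^3+sh^\beta+s\|D\|_J\big).\end{aligned}$$

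Further, $\Xi_B$ is independent of $R_B$ and has mean $\bar x-y+O(s)$.

In regimes III and IV, expand $F'(\bar x)$ and $F''(\bar x)$ to first order at $y$, and use $S(\bar x-y)^2=O(s^3)$. The terms of $\mathbb EU_B$ that contain $S$ add up to

$$\tfrac12S\big[A_2(A_1F''-A_1'F')+(\bar x-y)A_1(A_2F'''-A_2'F'')\big],$$

which vanishes by (3.13). Since $A_1',A_2'=O(1/h)$, we obtain in all regimes

$$\mathbb EU_B(F,y)=(A_1A_2D)(y)+o(1)\|D\|_J+O(h^\beta+\mathsf b),$$

where $\mathsf b=s^2$ in regimes I and II, and $\mathsf b=s^3/h$ in regimes III and IV.

Let $\Pi=A_1A_2D$. A product of nonzero polynomials is nonzero, so rescaling and compactness give $\|\Pi\|_J\ge c\|D\|_J$. By Markov's inequality, $c\Pi/\|\Pi\|_J\in\mathcal Q(J)$, and $|\Pi|\ge\|\Pi\|_J/2$ on a subinterval of length $ch$. By (b) and $\lambda=o(h)$, this subinterval contains at least $cGh$ of the points $\hat x_B$, while $J$ contains at most $CGh$ of them. Therefore

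$$c\|D\|_J-C(h^\beta+\mathsf b)-\zeta\le\mathcal C(F),\qquad\mathcal C(F_0)\le C(h^\beta+\mathsf b)+\zeta,$$

where $\zeta$ is the supremum of the centred sums over $F$ and $Q$.

As a polynomial in the observations, $QU_B$ has coefficients in $C\mathcal Q(J)$ in regimes I and II, and in $Ch^{-1}\mathcal Q(J)$ otherwise. Lemma 3.2 bounds $\mathbb E\zeta^2\mathbb 1_\Omega$ by $C/(nh)$ and $C/(nh^3)$, respectively. So the root mean square error is at most a constant times

$$h^\beta+s^2+(nh)^{-1/2}\quad\text{(I, II)},\qquad\qquad h^\beta+s^3/h+(nh^3)^{-1/2}\quad\text{(III, IV)}.$$

Each expression is $O(\psi_n)$ in its regimes.

**Lower bound.** Take

$$g^*(t)=2t-\tfrac12,\qquad f_0(x)=\tfrac14(x-x_0)^2,\qquad f_1=f_0+D,\qquad D(x)=\eta h^\beta\varphi\Big(\frac{x-x_0}h\Big).$$

Here $\varphi$ is smooth and supported in $[-1,1]$, with $\varphi(0)=1$, and $\eta>0$ is small. Both functions satisfy (a). It suffices to construct two mixtures, with regression functions $f_0$ and $f_1$, whose Kullback–Leibler divergence is $O(\eta^2)$.

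In regime I use $g=g^*$ and Gaussian errors. The divergence is $O(\eta^2nh^{2\beta+1})=O(\eta^2)$.

In the other regimes use the laws (3.4) with $r=1$ and $f=f_0$, and the designs (3.7) with $j=3$. These designs are piecewise linear, with absolute slopes between $2n\tau-2$ and $8n\tau+2$. Every level is crossed by at most $4n\tau+2$ pieces, and every level in $[0,1]$ by at least $n\tau-2$ pieces. Since $n\tau\to\infty$, condition (b) holds.

By (3.4), the mixed law of the $i$-th pair depends only on the averages of $u$, $v$ and $uv$. Under $f_0$ take $\pi_i=\pi^0$. Under $f_1$ do the same unless $|x_i-x_0|\le2h$. Since $\tau=o(h)$, only these $O(nh)$ indices are affected by $D$.

For these indices put $t=x_i-x_0$ and take $d_0=d_1=0$. The average of $u$ does not change. The averages of $v$ and $uv$ change by

$$\tfrac14\tau^2d_2+\mathbb E_{\pi_i}D(X_i)\qquad\text{and}\qquad\tfrac12t\tau^2d_2+\tfrac14\tau^3d_3+\tau\,\mathbb E_{\pi_i}V_iD(X_i).$$

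The first change vanishes if

$$d_2=-4\tau^{-2}\,\mathbb E_{\pi_i}D(X_i).\tag{3.14}$$

The second change then equals $\frac14\tau^3d_3+\mathbb E_{\pi_i}(\tau V_i-2t)D(X_i)$.

In regimes II and III we have $h^\beta\le n^{-2\alpha}$ and $nh^{2\beta+3}\le1$. Put $d_3=0$. The right-hand side of (3.14) is an affine function of $d_2$ with coefficients $O(\eta)$, so there is a solution $d_2=O(\eta)$. The remaining change is $O(\eta h^{\beta+1})$. All the densities exceed $1/2$, so the divergence is $O(nh\cdot\eta^2h^{2\beta+2})=O(\eta^2)$.

In regime IV we have $h^{\beta+1}=n^{-3\alpha}$. Add to (3.14) the equation

$$d_3=-4\tau^{-3}\,\mathbb E_{\pi_i}(\tau V_i-2t)D(X_i).$$

Both right-hand sides are affine in $(d_2,d_3)$ with coefficients $O(\eta)$. So there is a solution of size $O(\eta)$, and the two mixtures coincide.

In every case $f_1(x_0)-f_0(x_0)=\eta\psi_n$, and the two-point bound completes the proof. □
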